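# Sharp Bounds on the Convergence of Anytime Hierarchical Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

Anytime hierarchical clustering repairs an arbitrary tree on $n$ data points by nearest neighbor interchanges until the tree is homogeneous. Arslan and Koditschek proved that it terminates for the standard linkages, and suggested that $O(n^2)$ moves suffice. We show that the longest run has $\Theta(n^4)$ moves for single linkage and $\Theta(n^3)$ moves for complete and minimax linkages. A simple selection rule lowers the count for single linkage to $\binom{n-1}{2}$, which is optimal. For average and Ward's linkages no selection rule is polynomial: we construct Euclidean datasets and initial trees from which every run has at least $3^{n/10}$ moves. This also answers a question of Jowhari on local search for the Moseley–Wang objective. Finally, we extend finite termination to all strongly reducible linkages.

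**Keywords:** Anytime Algorithm, Homogeneity, Nearest Neighbor Interchange, Local Search, Iteration Complexity

## 1 Introduction

A cluster hierarchy is costly to rebuild each time the data change, so it is natural to repair the existing tree by local edits. The anytime method of Arslan and Koditschek [2] looks for two sibling clusters that are farther from each other than one of them is from their parent's sibling. It then regroups the three clusters so that a closest pair become siblings. The main theorem of [2] states that, for a class of linkages called NNI-reducible, these edits stop after finitely many steps.

The proof shows that no tree is visited twice, so the bound it supplies is the number of binary trees, $(2n-3)!!$. A quadratic bound is suggested in [2, Section 4.2] and left for later study. This paper addresses the number of steps that the method actually needs.

### 1.1 Contributions of The Paper

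The method leaves open which of the available edits to perform, so two worst cases matter. Let $T^{\max}(n)$ be the length of the longest run and $T^{\min}(n)$ the length of the shortest run, each maximized over $n$-point datasets and initial trees. An upper bound on $T^{\max}$ holds for every implementation, and so does a lower bound on $T^{\min}$. Table 1 lists our results for all five linkages treated in [2].

**Table 1: Number of moves to homogeneity**

| Linkage | $T^{\max}(n)$ | $T^{\min}(n)$ | Theorems |
|---|---|---|---|
| Single | $\Theta(n^4)$ | exactly $\binom{n-1}{2}$ | 3, 4, 5 |
| Complete | $\Theta(n^3)$ | $O(n^3)$ | 2, 5 |
| Minimax | $\Theta(n^3)$ | $\Theta(n^3)$ | 2, 5 |
| Average, Ward ($n\ge16$) | $\ge 3^{n/10}$ | $\ge 3^{n/10}$ | 6 |

For each linkage we thus either replace finite termination by a polynomial bound of the correct order, or prove that no polynomial bound exists. We also prove termination for every strongly reducible linkage (Theorem 1), and show that reducibility alone is not enough.

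### 1.2 A Brief Summary of Related Literature

Iterative restructuring of cluster trees appears in [4], and interchanges are used for incremental clustering in [5, 7]. The work closest to ours, after [2], is that of Jowhari [3]. He studies interchanges that increase the Moseley–Wang revenue, whose local optima are the homogeneous trees of average linkage. He notes an $O(n^3)$ bound for $0/1$ similarities and asks whether the greedy or the random variant converges in polynomial time in general. Corollary 1 shows that neither does.

Instances on which every improving sequence is exponentially long are well known for vertex flips in Max-Cut [9, 8, 6]. Our graph in Section 4.2 takes its recursive design from Michel and Scott [6]: each level runs the level below it three times and detects completion through light edges. A long flip sequence does not by itself give a long clustering run, because the tree can become homogeneous while an improving flip remains. The new ingredients are a condition that prevents this (Lemma 2) and a graph in which every flip meets it (Lemma 4).

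Theorem 1 refines the sorted-list argument given for average linkage in [2, Appendix B]. Theorem 3 lets values travel with rotated vertices, as priorities do in treaps [10].

### 1.3 Organization of The Paper

Section 2 fixes notation. Section 3 proves the upper bounds, and Section 4 proves the exponential lower bound. Section 5 discusses what remains open. The matching polynomial lower bounds are constructed in the appendices.

## 2 Background & Notation

### 2.1 Datasets and Linkages

A dataset is a set of $n\ge2$ points with a symmetric dissimilarity $d\ge0$ that vanishes on the diagonal. A *linkage* $\zeta$ is a symmetric function of two disjoint nonempty sets of points. Single, complete and average linkage are the minimum, maximum and mean of $d(a,b)$ over $a\in A$, $b\in B$. Minimax linkage is $\mathrm{rad}(A\cup B)$, where
$$\mathrm{rad}(X)=\min_{a\in X}\max_{b\in X}d(a,b).$$
For Euclidean data, Ward's linkage is $\mathrm{SSE}(A\cup B)-\mathrm{SSE}(A)-\mathrm{SSE}(B)$, where
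$$\mathrm{SSE}(X)=\frac1{|X|}\sum_{\{a,b\}\subseteq X}\|a-b\|^2 .$$
We write $x$ for $\{x\}$ and $S+x$ for $S\cup\{x\}$.

### 2.2 Hierarchies and Towers

A hierarchy is a rooted binary tree whose leaves are the data points. We identify a subtree with its set of leaves and write $(A,B)$ for a vertex with unordered children $A$ and $B$. The *value* of this vertex is $\zeta(A,B)$.

The *tower* over $S$ with entries $x_1,\dots,x_r$, listed from the bottom, is
$$\langle S;x_1,\dots,x_r\rangle=(\cdots((S,x_1),x_2),\dots,x_r).$$

### 2.3 Moves and Runs

The following restates the procedure of [2, Table 3].

**Definition 1.** A *move* replaces a subtree $((A,B),C)$ by $(A,(B,C))$, provided that
$$\zeta(B,C)<\zeta(A,B)\quad\text{and}\quad \zeta(B,C)\le\zeta(A,C).\tag{1}$$
It *joins* the pair $B,C$ and *breaks* the pair $A,B$. A tree is *homogeneous* if it admits no move. A *run* is a maximal sequence of moves.

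In a tower, a move $((S,x),y)\to((S,y),x)$ *swaps* two consecutive entries.

## 3 Proofs of Convergence

### 3.1 Strongly Reducible Linkages

A linkage is *strongly reducible* if $\zeta(A\cup B,C)\ge\min(\zeta(A,C),\zeta(B,C))$ for all disjoint $A,B,C$. It is *reducible* if this holds whenever $A,B$ is a closest pair among the three. For example, every power mean of the cross dissimilarities is strongly reducible.

**Theorem 1.** *For a strongly reducible linkage, every run is finite.*

*Proof.* Give each interior vertex the key (value, number of leaves), and order keys lexicographically. A move deletes the keys of $(A,B)$ and $(A\cup B,C)$ and inserts two others, one of which is the key of $(B,C)$. By (1) and strong reducibility,
$$\zeta(B,C)<\zeta(A,B),\qquad \zeta(B,C)\le\zeta(A\cup B,C).$$
Since $|B\cup C|<|A\cup B\cup C|$, the key of $(B,C)$ is smaller than both deleted keys. The increasingly sorted list of keys therefore decreases lexicographically, and no tree repeats. ∎

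Reducibility does not suffice. Take points $0,1,2$ (modulo 3) and $e$, and set $\zeta(i,j)=2$, $\zeta(i,e)=3$ and $\zeta(i,\{i+1,e\})=1$. Give every other pair of sets the linkage 4 if it covers three points and 5 if it covers four. Among three singletons a closest pair lies in $\{0,1,2\}$, so $\zeta$ is reducible. However, the moves
$$((0,1),(2,e))\to(0,(1,(2,e)))\to(0,(e,(1,2)))\to((1,2),(0,e))$$
only shift the labels, so they can be repeated forever.

### 3.2 Complete & Minimax Linkages

**Theorem 2.** *Every run has fewer than $n^3$ moves for complete linkage, and fewer than $n^3/2$ moves for minimax linkage.*

*Proof.* Let $N=\binom n2$. For minimax linkage, a move keeps the value of the top vertex and lowers that of the vertex beneath it. Each value is one of at most $N$ dissimilarities. The sum of the ranks of the $n-1$ values thus decreases at most $(n-1)(N-1)$ times.

For complete linkage, let $\ell(X,Y)$ be the number of pairs in the dataset with dissimilarity below $\zeta(X,Y)$. Let $\mu(X,Y)\ge1$ be the number of pairs in $X\times Y$ with dissimilarity equal to $\zeta(X,Y)$. Put $\rho=2\ell+\mu$. Then $1\le\rho\le2N-1$, and
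$$\zeta(X,Y)<\zeta(X',Y')\ \Longrightarrow\ \rho(X,Y)<2\ell(X',Y')<\rho(X',Y').\tag{2}$$
Consider how a move changes the sum of $\rho$ over the interior vertices. By (1) there are three cases.

- If $\zeta(A,C)=\zeta(B,C)$, the change is $-\mu(A,C)$.
- If $\zeta(A,C)=\zeta(A,B)$, it is $\rho(B,C)-2\ell(A,B)$.
- Otherwise it is $\rho(B,C)-\min(\rho(A,B),\rho(A,C))$.

By (2) the change is always a negative integer. So there are at most $(n-1)(2N-2)<n^3$ moves. ∎

### 3.3 Single Linkage

For single linkage, $\zeta(A\cup B,C)=\min(\zeta(A,C),\zeta(B,C))$. A move is therefore available exactly where a vertex has a larger value than its parent. Such a move may leave the multiset of values unchanged, so a different count is needed.

**Theorem 3.** *For single linkage, every run has at most $\binom n2\binom{n-1}2$ moves.*

*Proof.* We give the interior vertices permanent names. If the top vertex of a move is $p$ and the vertex $(A,B)$ is $c$, then afterwards we call the top vertex $c$ and the vertex $(B,C)$ $p$. This has two consequences.

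(a) The value of $p$ remains $\zeta(B,C)$. The value of $c$ changes from $\zeta(A,B)$ to $\min(\zeta(A,B),\zeta(A,C))\ge\zeta(B,C)$. In particular, no value ever increases.

(b) If the lowest common ancestor of two interior vertices changes, then it changes from $p$ to $c$. Indeed, it changes only when one of them is $c$ or lies in the subtree $A$, and the other is $p$ or lies in the subtree $C$.

Fix a dissimilarity $t$ attained by $\mu_t$ pairs of points. Each pair is separated by exactly one vertex, so at most $\mu_t$ vertices have value $t$ at any time. Call a vertex *high* if its value exceeds $t$. Call a move a *$t$-move* if its vertex $p$ has value $t$; its vertex $c$ is then high before the move.

Divide the run into epochs according to the number $h$ of high vertices just before each move. By (a), between moves of one epoch the set of high vertices is fixed and no vertex acquires the value $t$.

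Suppose that a $t$-move uses the pair $(p,c)$ and the epoch continues. The lowest common ancestor of the pair is now the high vertex $c$. By (a) and (b), this ancestor can only be replaced by another high vertex during the epoch. Hence $p$ cannot become the parent of $c$ again in that epoch.

An epoch therefore contains at most $\mu_t h$ $t$-moves, and it contains none unless $1\le h\le n-2$. Summing over $h$ and $t$ gives the bound. ∎

A good choice of moves saves a factor of order $n^2$.

**Theorem 4.** *For single linkage, always choose a move whose top vertex has the least value and, subject to that, the greatest depth. The run then has at most $\binom{n-1}2$ moves. Moreover, $T^{\min}(n)=\binom{n-1}2$.*

*Proof.* We use induction on $n$, the case $n=2$ being trivial. Let $t$ be the least value in the tree. It equals the least dissimilarity between distinct points, so it never changes.

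Suppose that no vertex of value $t$ has two leaves as children. Then every deepest vertex of value $t$ has an interior child of larger value. The rule selects one of these deepest vertices, and the move lowers it by one level without changing its value. After at most $n-2$ moves, some vertex of value $t$ has two leaves as children.

By (1) this pair is never broken. Regard it as one point, whose dissimilarity to any other point is the smaller of the two original ones. The rest of the run follows the same rule on $n-1$ points. The total is at most $(n-2)+\binom{n-2}2=\binom{n-1}2$.

For the lower bound, take points $0,\dots,n-1$ with $d(0,i)=i$ and all other dissimilarities equal to $n$. Start from $\langle0;n-1,\dots,1\rangle$. In a tower over $0$, the moves are exactly the swaps of consecutive inverted entries. Every run thus has $\binom{n-1}2$ moves. ∎

The exponents in Theorems 2 and 3 are optimal.

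**Theorem 5.** *We have $T^{\max}(n)=\Omega(n^4)$ for single linkage, $T^{\max}(n)=\Omega(n^3)$ for complete linkage, and $T^{\min}(n)=\Omega(n^3)$ for minimax linkage. These bounds hold for Euclidean distances in $\mathbb R^{n-1}$.*

*Proof.* Appendices A, B and C give the instances for $n=10m+2$, $4m+1$ and $5m+1$, respectively. For other $n$, stack additional points on top of the tree, at one very large dissimilarity from everything. They take part in no move.

For these three linkages, the moves depend only on the order of the dissimilarities. We may thus replace $d$ by $1+\varepsilon d$ on distinct points. For small $\varepsilon$, these are the distances of a perturbed regular simplex. ∎

## 4 Average & Ward's Linkages

### 4.1 Towers and Cuts

Let $G$ be a graph with $n-1$ vertices and edge weights $w\ge0$. Write $w(x,S)$ for the total weight between $x$ and $S$, $\deg(x)$ for the weighted degree, and $\mathrm{cut}(S)$ for the weight leaving $S$. Add a point $o$ and, for distinct vertices $x,y$, put
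$$D(o,x)=3-\varepsilon\deg(x),\qquad D(x,y)=4+2\varepsilon w(x,y).$$

For small $\varepsilon>0$, both $D$ and $\sqrt D$ are Euclidean distances in $\mathbb R^{n-1}$. Indeed, with $o$ as origin, their Gram matrices at $\varepsilon=0$ are $8I+\mathbf 1\mathbf 1^{\mathsf T}$ and $2I+\mathbf 1\mathbf 1^{\mathsf T}$, which are positive definite. For average linkage we take $d=D$, which covers both the Euclidean and the squared Euclidean dissimilarity. For Ward's linkage we take $D$ as the squared distance.

**Lemma 1.** *Let $\varepsilon$ be sufficiently small. For either linkage, every move in a tower over $o$ is a swap. If $y$ is directly above $x$, and $S$ is the set of vertices below both, then they can be swapped if and only if $\mathrm{cut}(S+y)>\mathrm{cut}(S+x)$.*

*Proof.* Let $m=|S|+1$. The sum of $D$ over the pairs in $S+o$ is $(m-1)(2m-1)-\varepsilon\,\mathrm{cut}(S)$. Hence $\zeta(S+o,x)$ equals
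$$4-\frac{1+\varepsilon(\mathrm{cut}(S+x)-\mathrm{cut}(S))}{m}
\qquad\text{or}\qquad
2+\frac{1-\varepsilon\,\mathrm{cut}(S+x)}{m+1}-\frac{1-\varepsilon\,\mathrm{cut}(S)}{m}$$
for average or Ward's linkage, respectively. For small $\varepsilon$ these are below $4$ and $2$, whereas $\zeta(x,y)$ is at least $4$ and $2$, respectively. So $x$ and $y$ are never joined. For fixed $S$, both expressions decrease strictly with $\mathrm{cut}(S+x)$, which gives the criterion. ∎

Now let $G$ have an isolated vertex $g$. A tower defines a cut, whose two *sides* are the vertices below $g$ and those above $g$. The *slack* $s(x)$ of a vertex is its weight to the opposite side minus its weight to its own side. We call $x$ *unhappy* if $s(x)<0$. To *flip* a vertex is to change its side.

By Lemma 1, a swap with $g$ flips an unhappy vertex. All other swaps preserve the cut. We need a condition under which a tower cannot be homogeneous while an unhappy vertex remains.

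**Definition 2.** An unhappy vertex $x$ is *exposed* if every nonempty set $Z$ of its neighbors on its own side contains a vertex $z$ with
$$s(z)>s(x)+2w(x,Z).\tag{3}$$

**Lemma 2.** *A tower whose cut has an exposed vertex is not homogeneous.*

*Proof.* Suppose that the tower is homogeneous. Let $\delta(x)$ be the weight from $x$ to the entries above it minus the weight to those below it. (This is the *level* of a vertex in the theory of maximum linear arrangements; see [1].) For $x,y,S$ as in Lemma 1,
$$\delta(y)=\mathrm{cut}(S+y)-\mathrm{cut}(S)-2w(x,y)\le\mathrm{cut}(S+x)-\mathrm{cut}(S)=\delta(x).$$
So $\delta$ is nonincreasing upward. As $\delta(g)=0$, the quantity $|\delta|$ is nondecreasing away from $g$ in both directions. Moreover,
$$|\delta(x)|=s(x)+2w(x,Z_x),$$
where $Z_x$ is the set of neighbors of $x$ that lie between $x$ and $g$.

If $x$ is unhappy, then $Z_x$ is nonempty, and every $z\in Z_x$ satisfies
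$$s(z)\le|\delta(z)|\le|\delta(x)|=s(x)+2w(x,Z_x).$$
Thus $x$ is not exposed. ∎

### 4.2 A Graph Whose Flips Are Exposed

The graph has levels $0,\dots,K$. Level 0 is an edge $\mathrm{in}_0\,\mathrm{out}_0$ of weight 5. Level $k\ge1$ has ten vertices
$$\mathrm{in}_k=r_0,\ p_1,\ q_1,\ r_1,\ p_2,\ q_2,\ r_2,\ p_3,\ q_3,\ r_3=\mathrm{out}_k .$$
With $U=400^k$, set
$$(\beta_1,\beta_2,\beta_3)=(25U,\,5U,\,U),\qquad(\gamma_1,\gamma_2,\gamma_3)=(67U-1,\,12U,\,U+1).$$
For $j=1,2,3$, add the edges in Table 2.

**Table 2: Edges added with level $k$**

| Edge | $r_{j-1}p_j$ | $p_jq_j$ | $q_jr_j$ | $r_{j-1}r_j$ | $p_j\,\mathrm{in}_{k-1}$ | $q_j\,\mathrm{out}_{k-1}$ |
|---|---|---|---|---|---|---|
| Weight | $6\beta_j$ | $\beta_j$ | $\beta_j$ | $\gamma_j$ | $U$ | $2$ |

Put $\lambda_j=6\beta_{j+1}+\gamma_{j+1}$ for $j=0,1,2$, and $\lambda_3=2$. Substitution gives
$$\lambda_0=217U-1,\qquad \gamma_j=\beta_j+\lambda_j-1\le3\beta_j\quad(j=1,2,3).\tag{4}$$

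Let $G_k$ be the subgraph on levels $0,\dots,k$. Edges leave it only at $\mathrm{in}_k$ and $\mathrm{out}_k$. Their contribution to $s(\mathrm{in}_k)$ is the *drive* of $G_k$, and their contribution to $s(\mathrm{out}_k)$ is its *hold*. These will always be $\pm400^{k+1}$ and $\pm2$.

Call $G_k$ *idle* if every edge inside each of its levels is cut and $\mathrm{in}_0,\dots,\mathrm{in}_k$ lie on one side. In an idle $G_k$, all smaller $G_i$ have positive drive and hold. Every vertex of an idle $G_k$ has positive slack, except $\mathrm{in}_k$ when the drive is negative.

**Lemma 3.** *Let $G_k$ be idle with drive $-400^{k+1}$ and hold $+2$, and keep all other vertices fixed. Then there is exactly one maximal sequence of flips of unhappy vertices of $G_k$. It has length $7\cdot3^k-5$. It starts with the only flip of $\mathrm{in}_k$, ends with the only flip of $\mathrm{out}_k$, and leaves $G_k$ idle.*

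*Proof.* For $k=0$, the vertex $\mathrm{in}_0$ flips and has slack $395$. Then $\mathrm{out}_0$ has slack $-3$. After it flips, both slacks are positive.

Let $k\ge1$. First $r_0$ flips, and by (4) its slack becomes $\sigma_1=183U+1$. Three stages follow. We maintain that at the start of stage $j$:

- the vertices of level $k$ listed up to $r_{j-1}$ have flipped once, and the others have not flipped;
- $G_{k-1}$ is idle, and $\mathrm{in}_{k-1}$ is opposite to $p_j$.

It follows that $\mathrm{out}_{k-1}$ is opposite to $q_j$. The two vertices $p_i$ with $i\ne j$ lie on opposite sides, and so do the two vertices $q_i$ with $i\ne j$. The drive and hold of $G_{k-1}$ are therefore the contributions of $p_j$ and $q_j$ alone.

Write $\beta=\beta_j$, and let $\sigma_j$ be the slack of $r_{j-1}$ at the start of the stage. Table 3 gives the slacks as the stage proceeds. The entries equal to 1 come from (4).

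**Table 3: Slacks during stage $j$**

| After the flip of | $s(r_{j-1})$ | $s(p_j)$ | $s(q_j)$ | $s(r_j)$ |
|---|---|---|---|---|
| $r_{j-1}$ | $\sigma_j$ | $U-5\beta$ | $2\beta+2$ | $1$ |
| $p_j$ | $\sigma_j+12\beta$ | $5\beta-U$ | $2$ | $1$ |
| $\mathrm{in}_{k-1}$ | $\sigma_j+12\beta$ | $5\beta+U$ | $2$ | $1$ |
| $\mathrm{out}_{k-1}$ | $\sigma_j+12\beta$ | $5\beta+U$ | $-2$ | $1$ |
| $q_j$ | $\sigma_j+12\beta$ | $7\beta+U$ | $2$ | $1-2\beta$ |
| $r_j$ | $\sigma_j+12\beta+2\gamma_j$ | $7\beta+U$ | $2\beta+2$ | $2\beta-1$ |

The last row gives $\sigma_2=50U-1$ and $\sigma_3=10U-1$. Until $r_j$ flips, every other vertex of level $k$ has all its edges inside the level cut. Hence the other $r_i$ have positive slack, and
$$s(p_i)\ge6U,\qquad s(q_i)\ge2U-2\ge798\qquad(i\ne j).\tag{5}$$

In the first row, $G_{k-1}$ is idle with positive drive, so only $p_j$ is unhappy. Its flip changes that drive to $-U$, while the hold is $+2$. By induction $G_{k-1}$ performs its unique sequence, and no vertex of level $k$ is unhappy until that sequence ends. Then $G_{k-1}$ is again idle with positive drive. Now $q_j$, and after it $r_j$, is the only unhappy vertex.

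For $j<3$, the vertex $p_{j+1}$ is now on the side of $p_j$, so the conditions for the next stage hold. After stage 3, every vertex of level $k$ has flipped once and $\mathrm{in}_{k-1}$ has flipped three times, so $G_k$ is idle. The lengths satisfy $L_0=2$ and $L_k=3L_{k-1}+10$, whence $L_k=7\cdot3^k-5$. ∎

To start the sequence, add vertices $e,e'$ and the edges $e\,\mathrm{in}_K$, $e\,\mathrm{out}_K$ and $ee'$, with weights $400^{K+1}$, $2$ and $400^{K+2}$. In the initial cut, $G_K$ is idle, $e$ is on the side of $\mathrm{in}_K$, and $e'$ is on the other side. The slacks of $e$ and $e'$ always exceed $2\cdot400^{K+1}$, so these two vertices never flip. Lemma 3 thus describes the only maximal flip sequence of the whole graph.

**Lemma 4.** *Each vertex in this sequence is exposed just before it flips.*

*Proof.* We check (3) using Table 3 and (5).

- **The vertex $p_j$.** Its only neighbor on its side is $r_{j-1}$. The right side of (3) is $7\beta_j+U$, which is $176U$, $36U$ or $8U$. This is less than $\sigma_j$ in each case.

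- **An input vertex.** The neighbors of $\mathrm{in}_{k-1}$ on its side are two of the $p_i$ in level $k$. Both have slack at least $4U$, while the right side of (3) is below $4U$. For $\mathrm{in}_K$, the only such neighbor is $e$, whose slack exceeds twice the weight of the edge.

- **The vertex $q_j$.** Its neighbors on its side are $p_j$ and $\mathrm{out}_{k-1}$. If $p_j\in Z$, the right side of (3) is at most $2\beta_j+2<s(p_j)$. Otherwise it equals $2$. The slack of $\mathrm{out}_{k-1}$ is then $3$ if $k=1$, and $2\cdot400^{k-1}-1$ if $k>1$.

- **The vertex $r_j$, $j\ge1$.** Its neighbors on its side are $r_{j-1}$, $q_j$ and, if $j=3$, at most one vertex $q^*$ of the next level. The vertex $q^*$ does not belong to the current stage of its level, so $s(q^*)\ge798$. If $r_{j-1}\in Z$, the right side of (3) is at most $2\gamma_j+5<12\beta_j<s(r_{j-1})$. If not, and $q^*\in Z$, it is at most $5$. In the remaining case $Z=\{q_j\}$, and it equals $1<s(q_j)=2$.

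- **The vertex $\mathrm{out}_0$.** Its neighbors on its side are $\mathrm{in}_0$, of slack $395$, and at most one vertex $q^*$ as above. The right side of (3) is at most $11$. ∎

### 4.3 The Exponential Bound

**Theorem 6.** *For average linkage and for Ward's linkage, and every $n\ge16$, there are $n$ points in $\mathbb R^{n-1}$ and an initial tree from which every run has at least $3^{n/10}$ moves.*

*Proof.* Let $K=\lfloor(n-6)/10\rfloor\ge1$. The graph above has $10K+4$ vertices. Add $g$ and further isolated vertices to reach $n-1$ vertices, and form the dataset of Section 4.1. Start from any tower over $o$ that defines the initial cut.

By Lemma 1, a run consists of towers, and the cut changes only by the flip of one unhappy vertex. These flips form an initial segment of the sequence in Lemma 3. By Lemmas 2 and 4, the run cannot end before the whole sequence has occurred. Its length is therefore at least
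$$7\cdot3^K-5\ \ge\ \tfrac{16}{3}\,3^K\ >\ 3^{K+3/2}\ \ge\ 3^{n/10}.\qquad∎$$

**Corollary 1.** *For every $n\ge16$ there is an instance and an initial tree on which interchange local search for the Moseley–Wang revenue takes at least $3^{n/10}$ steps under every selection rule.*

*Proof.* For similarities $\omega$, the revenue of a tree is $\sum_{\{a,b\}}\omega(a,b)(n-n_{ab})$, where $n_{ab}$ is the size of the smallest cluster containing $a$ and $b$. The interchange $((A,B),C)\to(A,(B,C))$ changes it by $|A|\,\omega(B,C)-|C|\,\omega(A,B)$, where $\omega$ is summed over cross pairs [3, Observation 3].

Take $\omega=5-D$, which is positive for small $\varepsilon$. The change is then $|A||B||C|\,(\zeta(A,B)-\zeta(B,C))$ for the average linkage $\zeta$ of $D$. By the proof of Lemma 1, the profitable interchanges in a tower are exactly the swaps described there. So Theorem 6 applies. ∎

## 5 Conclusions

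Anytime clustering terminates in polynomially many moves for single, complete and minimax linkages, however the moves are chosen. The worst-case exponents are 4, 3 and 3. For average and Ward's linkages, every choice of moves can be exponentially slow. A quadratic bound on all runs thus fails for each of the five linkages, although a suitable rule achieves one for single linkage.

These are worst-case results, and they do not conflict with the experiments in [2]. Our examples have dimension growing with $n$, and those of Theorem 6 use exponentially small differences between distances. The quartic example uses ties. We have not determined the worst case in fixed dimension, the order of $T^{\max}$ for single linkage without ties, or the order of $T^{\min}$ for complete linkage.

## References

[1] L. Alemany-Puig, J. L. Esteban, and R. Ferrer-i-Cancho. Maximum linear arrangement: exact algorithms for specific classes of graphs and approximation algorithms for wide classes of graphs. arXiv:2312.04487.

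[2] O. Arslan and D. E. Koditschek. Anytime hierarchical clustering. arXiv:1404.3439, 2014.

[3] H. Jowhari. Hierarchical clustering via local search. arXiv:2405.15983, 2024.

[4] D. Kauchak and S. Dasgupta. An iterative improvement procedure for hierarchical clustering. *NIPS*, 2003.

[5] A. Kobren, N. Monath, A. Krishnamurthy, and A. McCallum. A hierarchical algorithm for extreme clustering. *KDD*, 2017.

[6] L. Michel and A. Scott. Superpolynomial smoothed complexity of 3-FLIP in Local Max-Cut. arXiv:2310.19594.

[7] N. Monath, A. Kobren, A. Krishnamurthy, M. Glass, and A. McCallum. Scalable hierarchical clustering with tree grafting. *KDD*, 2019.

[8] B. Monien and T. Tscheuschner. On the power of nodes of degree four in the local max-cut problem. *CIAC*, 2010.

[9] A. A. Schäffer and M. Yannakakis. Simple local search problems that are hard to solve. *SIAM J. Comput.*, 20:56–87, 1991.

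[10] R. Seidel and C. R. Aragon. Randomized search trees. *Algorithmica*, 16:464–497, 1996.

## Appendix A: A Quartic Run for Single Linkage

In the appendices, a set $Y$, $V$ or $Z$ listed in a tower stands for its points, entered one by one in some order.

Let $N=2m+1$. The *items* form sets $Y,V$ of size $m$ and sets $Z,Z'$ of size $N$. There are also four *hubs*, two of which are called $a$ and $b$. A hub is a subtree whose points have mutual dissimilarity 1. The run has $m$ phases, and each hub has $k$ points during phase $k$. Thus $n=10m+2$. All dissimilarities not specified equal one number that exceeds all the specified ones.

A tree is *ready* if it has the form $((P,(M,Q)),O)$, where:

- $P=\langle a;z,Y\rangle$ and $Q=\langle b;z',V\rangle$ for some $z\in Z$ and $z'\in Z'$;
- $M$ and $O$ are towers over the other two hubs, each with $m$ entries from $Z$ and $m$ from $Z'$.

The initial tree is a tower whose base is a ready tree with one-point hubs. Its entries are the remaining hub points, in order of use.

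**Starting a phase.** In each phase after the first, the four new hub points descend to their hubs, one after another. Each step of a descent joins a pair of linkage 1 and breaks a pair of larger linkage, so it is a move. The active subtree is then ready again.

In phase $k$, label $Z=\{z_1,\dots,z_N\}$ and $Z'=\{z'_1,\dots,z'_N\}$ so that $z_1\in P$, $z_1'\in Q$, and the even indices lie in $O$. Let $c_i$ be the hub of $O$ for odd $i$, and the hub of $M$ for even $i$. Put $\ell_k=(m+1-k)(3N+3)$. The $k$-th point of each hub has the following dissimilarities to the items, each increased by $\ell_k$.

| Hub | $c_i$ | $a$ | $b$ | $a$ | $b$ | $c_{i-1}$ | $c_{i-1}$ |
|---|---|---|---|---|---|---|---|
| Items | $z_i,z_i'$ | $Y$ | $V$ | $Z$ | $Z'$ | $z_i$ | $z_i'$ |
| Value | $i$ | $N+1$ | $N+2$ | $N+3$ | $N+3$ | $3N+4-2i$ | $3N+5-2i$ |

This defines one fixed dataset, since earlier phases do not involve these points. The new dissimilarities are smaller than all those from older hub points to items, so they are the current linkages. We omit the offset $\ell_k$ below.

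**A round.** A phase consists of rounds $i=1,\dots,2m$. At the start of round $i$ the active subtree is ready, $z_i\in P$, $z_i'\in Q$, and $O$ has hub $c_i$. The points $z_j,z_j'$ lie in the tower over $c_j$ if $j<i$, and over $c_{j-1}$ if $j>i$. Consequently $\zeta(P,O)=\zeta(Q,O)=i$ and $\zeta(M,O)=i+1$, while $P,M,Q$ have mutual linkages at least $N+3$.

1. Make the moves
$$((P,(M,Q)),O)\to((P,O),(M,Q))\to(((P,O),Q),M).$$
Both join a pair of linkage $i$.

2. Lift the points of $Y$, top first, above the vertex that separates $a$ from $b$. This takes two moves per point, each joining a pair of linkage $i$ and breaking a pair of linkage $N+1$. Then lift the points of $V$ in the same way, using one move per point. After lifting each $v\in V$, swap it upward past all of $Y$, which is allowed because $N+1<N+2$. These are $m^2$ swaps. The result is $(\langle X;Y,V\rangle,M)$, where $X=(((a,z_i),O),(b,z_i'))$.

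3. Make the moves
$$X\to(((O,z_i),a),(b,z_i'))\to(((O,z_i),(b,z_i')),a)\to\langle O;z_i,z_i',b,a\rangle .$$
Each joins a pair of linkage $i$, and the other two linkages are at least $N+3$.

4. Among the items in this tower, $z'=z'_{i+1}$ is the farthest from $c_i$, and $z=z_{i+1}$ is the next farthest. Swap them upward to obtain $\langle M^*;z,z',b,a\rangle$, where $M^*$ is a tower over $c_i$. Continue with
$$\to(((M^*,z),(b,z')),a)\to(((M^*,(b,z')),z),a)\to((M^*,(b,z')),(a,z)).$$
Each of these three moves joins a pair of linkage $N+3$; for the second, note that $z_i'\in M^*$. The broken pair has larger linkage, and the third linkage is at least $N+3$.

5. Working from the bottom, attach each point of $Y$ to the tower over $a$ in one move. Then attach each point of $V$ to the tower over $b$ in two moves. The joined pairs have linkage at most $N+2$, and the other linkages are at least $N+3$.

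The conditions for round $i+1$ now hold, with $M^*$ in place of $M$ and the old $M$ in place of $O$. Step 2 alone contributes $m\cdot2m\cdot m^2=2m^4$ moves over all phases. ∎

## Appendix B: A Cubic Run for Complete Linkage

The items form sets $Y=\{y_1,\dots,y_m\}$ and $Z$, with $|Z|=m$. Any two items have dissimilarity 1. The hubs are single points $a_1,\dots,a_{m+1}$ and $f_1,\dots,f_m$, so $n=4m+1$.

Let $\rho_k(y_j)$ be $j$ for odd $k$, and $m+1-j$ for even $k$. Put $\ell_k=(m+2-k)(2m+4)$ and $t_k=\ell_k+2m+2$. For $y\in Y$ and $z\in Z$, set
$$\begin{aligned}
d(f_k,z)&=\ell_k-1,& d(a_k,y)&=\ell_k+2\rho_k(y)-1,& d(f_k,a_{k+1})&=t_k-1,\\
d(f_k,a_k)&=\ell_k,& d(f_k,y)&=\ell_k+2\rho_k(y),& d(a_k,z)&=t_k .
\end{aligned}$$
Any other two hubs have dissimilarity $t_k$, where $k$ is the smaller index. Among the items and the hubs of index above $k$, all dissimilarities are at most $t_{k+1}=\ell_k-2$.

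Let $T_k=\langle a_k;Z,Y\rangle$, with $Y$ in increasing order of $\rho_k$. Start from
$$\langle T_1;(f_1,a_2),\dots,(f_m,a_{m+1})\rangle .$$
Phase $k$ begins with the subtree $(T,(f,W))$, where $T=T_k$, $f=f_k$ and $W=a_{k+1}$. The point $f$ then carries the points of $Z$ from $T$ to $W$, one at a time. The table describes one trip. In it, $S$ is the part of the tower below the entries shown, $T$ is the current tower without $f$ and its cargo, $j=\rho_k(y)$, $\ell=\ell_k$ and $t=t_k$.

| Step | Move | Joined | Broken | Third |
|---|---|---|---|---|
| 1 | $(T,(f,W))\to((T,f),W)$ | $t-2$ | $t-1$ | $t$ |
| 2, for $j=m,\dots,1$ | $((S,y),f)\to((S,f),y)$ | $\ell+2j-2$ | $\ell+2j-1$ | $\ell+2j$ |
| 3 | $((S,z),f)\to(S,F)$, with $F=(z,f)$ | $\ell-1$ | $t$ | $\ell$ |
| 4, for $j=1,\dots,m$ | $((S,F),y)\to((S,y),F)$ | $\ell+2j-1$ | $t$ | $\ell+2j$ |
| 5 | $((T,F),W)\to(T,(F,W))$ | $t-1$ | $t$ | $t$ |
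| 6 | $((z,f),W)\to(f,(W,z))$ | $\ell-2$ | $\ell-1$ | $t-1$ |

The last three columns give the three linkages in (1), so each row is a move.

After $m$ trips, repeat steps 1 and 2 once more. Then transfer the points of $Y$, top first, by moves $((S,y),W)\to(S,(W,y))$. Each joins a pair of linkage below $\ell$, and the other two linkages exceed $\ell$. The transfer reverses the order of $Y$, so $W$ becomes a tower $T_{k+1}$.

With $R_i=(a_i,f_i)$, the whole tree is now
$$\langle T_{k+1};R_k,\dots,R_1,(f_{k+1},a_{k+2}),\dots\rangle .$$
If $k<m$, swap $(f_{k+1},a_{k+2})$ downward past $R_1,\dots,R_k$. At $R_i$ the joined pair has linkage at most $t_{i+1}$, and the other two linkages equal $t_i$. Phase $k+1$ can then begin.

There are $m$ phases of $m$ trips each, giving more than $2m^3$ moves. ∎

## Appendix C: Unavoidable Cubic Runs for Minimax Linkage

Take a set $H=\{h_1,\dots,h_{2m+1}\}$ of hubs at mutual dissimilarity 1, *gates* $u_1,\dots,u_{2m}$, and a set $Y$ of size $m$. Thus $n=5m+1$. Define rankings $\rho_k:Y\to\{1,\dots,m\}$, starting from any bijection $\rho_1$, and numbers $\ell_k$, normalized by $\ell_{2m+1}=2$, through
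$$(\rho_{k+1},\ell_{k+1})=\begin{cases}(\rho_k,\ \ell_k-3)&k\text{ odd},\\(m+1-\rho_k,\ \ell_k-2m-1)&k\text{ even}.\end{cases}$$
Set $d(h_k,y)=\ell_k+2\rho_k(y)$ for $y\in Y$, and $d(h_k,u_j)=\ell_k$ for $j\ge k$. All remaining dissimilarities equal a larger number $L$. Start from $\langle H;u_{2m},\dots,u_1,Y\rangle$, with any tree on $H$.

**The moves.** Let $\mu_k(S)$ be the largest $\rho_k$-rank in $S\cap Y$, or $0$ if that set is empty. Put $\varphi_k(S)=\ell_k+2\mu_k(S)$, which decreases strictly with $k$.

Let $S\supsetneq H$. As a center of $S$, the hub $h_i$ gives radius $L$ if $S$ contains a gate of index below $i$, and radius $\varphi_i(S)$ otherwise. A center outside $H$ gives radius at least $\varphi_1(S)$. Therefore
$$\mathrm{rad}(S)=\varphi_k(S)<L,$$
where $k$ is the least index of a gate in $S$, or $2m+1$ if there is none.

No move breaks a pair inside $H$, since its linkage is 1. No move joins two entries, since their linkage is $L$. The moves are thus exactly the swaps $((S,x),y)\to((S,y),x)$ with $\mathrm{rad}(S+y)<\mathrm{rad}(S+x)$. In particular, the gates keep their order.

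**Passing a gate.** Suppose that $y\in Y$ and $u_k$ are consecutive entries above $S$. If
$$\varphi_{k+1}(S+y)<\varphi_k(S),\tag{6}$$
then $y$ can pass $u_k$ downward and cannot pass it upward. If (6) fails, $y$ cannot pass downward. For even $k$, (6) always holds. For odd $k$, it is equivalent to $\rho_k(y)\le\mu_k(S)+1$.

It follows by induction along the run that, for odd $k$, the points of $Y$ below $u_k$ have ranks $1,\dots,j$ for some $j$. Indeed, only rank $j+1$ can pass downward. Also, none of these $j$ points can pass upward, because removing one of them leaves a largest rank of at least $j-1$. So points pass gates only downward, and they pass each odd gate $u_k$ in increasing order of $\rho_k$.

**Every point passes every gate.** Suppose that some point of $Y$ lies above a gate, and choose the least index $k$ of such a gate. The points of $Y$ above $u_k$ then form a block directly on top of it.

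If $k$ is even, the lowest of them can pass. If $k$ is odd, the block has ranks $j+1,\dots,m$ for some $j$. When it is sorted increasingly, its lowest point can pass. Otherwise, take the first descent $x,y$ in the block. The rank of $x$ exceeds that of $y$ and all ranks below $x$, so $x$ and $y$ can be swapped. In every case the tree is not homogeneous.

Every run therefore takes all of $Y$ through the $m$ odd gates. Consecutive odd gates impose opposite orders. Hence each pair in $Y$ must be swapped between its first passage through one odd gate and its first passage through the next. Every run thus has at least $(m-1)\binom m2$ moves. ∎
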